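\documentclass[review]{elsarticle}
\usepackage[english]{babel}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\ins}{\Theta_{\mathrm{ins}}}
\newcommand{\rob}{\Theta_{\mathrm{rob}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}

\begin{document}

\begin{frontmatter}

\title{The largest insensitive throughput of $M/G/c/c$ state dependent road sections in tandem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary distribution of one $M/G/c/c$ state dependent road section is insensitive: it depends on the service law only through its mean. Guerouahane, Aissani, Farhi and Bouallouche-Medjkoune use this distribution in a fixed-point approximation of two sections coupled by demand and supply. We determine how much traffic an exact insensitive model can carry. We consider $N$ identical sections of capacity $c$ and maximum flow $Q$, with a concave fundamental diagram and phase-type service laws that may differ between sections. We construct an insensitive model that respects demand and supply and has an explicit stationary distribution. Its rates depend on the state of the whole road. We then prove a lower bound on the throughput that every coupling, insensitive or not, loses under its worst service laws. For the quadratic diagram, the two bounds match as $N$ and $c$ tend to infinity at any relative speed. The optimal throughput is then asymptotic to $Q(1-u^2)$, where
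$\ln(1+u)-u-\frac{1+u}{2}\ln(1-u^2)=(\ln N)/c$.
For fixed $c$ it is of order $N^{-1/c}$. For two sections with a sufficiently strong downstream bottleneck, we obtain its exact value.
\end{abstract}

\begin{keyword}
Traffic flow modeling \sep finite queuing systems \sep insensitivity \sep throughput bounds.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Drivers differ, and the law of the time they need to cross a road section is rarely known. The $M/G/c/c$ state dependent model~\cite{CS94,JS97} is attractive because this law does not matter. The stationary distribution of the number of cars is explicit, and it depends on the service law only through its mean.

A road consists of several sections, and the flow between two of them is limited by the upstream demand and the downstream supply. Guerouahane et al.~\cite{G17} introduce this limit for two sections. They apply the one-section formula to the downstream section, apply it again to the upstream section with the downstream state held fixed, and connect the two by a fixed-point equation. They prove that this equation has a unique solution. The result does not depend on the service law, but it is a decomposition, and it is not derived from the joint dynamics of the sections.

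The natural improvement is an exact model, for any number of sections, that respects demand and supply and remains insensitive to the service law. We show that such a model exists, and we find the limit on its throughput. For $N\ge2$ identical sections with a concave diagram and phase-type service laws, our results are the following.
\begin{itemize}
\item The conditional weights of~\cite{G17}, multiplied along the road, truncated and normalized once, are the exact stationary distribution of an insensitive model (Theorem~\ref{thm-model}). This model holds the rest of the road whenever one section reaches a threshold.
\item No coupling that respects demand and supply can guarantee more than $4QN^{-1/c}$ for all service laws, when these may differ between sections. For fixed $c$, an insensitive model reaches this order. When $c\to\infty$ and $(\ln N)/c$ has a positive finite limit, we find the limit of the optimal throughput, and the model above attains it (Theorem~\ref{thm-general}).
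\item For the quadratic diagram of~\cite{G17}, both the optimal throughput and its distance to $Q$ are determined up to a factor $1+o(1)$ whenever $N,c\to\infty$ (Theorem~\ref{thm-quad}). In particular, the lost fraction of $Q$ is asymptotic to $(6\ln N/(5c))^{2/3}$ when $1\ll\ln N\ll c$.
\end{itemize}
We also solve the problem exactly for two sections with a sufficiently strong downstream bottleneck (Theorem~\ref{thm-two}). In the numerical example of~\cite{G17}, the limit is about $2196$ veh/h.

The article is organized in five sections. Section 2 discusses earlier work. Section 3 recalls the one-section model and defines the couplings that we compare. Section 4 presents the exact model and the bounds, and Section 5 concludes. The proofs are in the appendices.

\section{Literature review}

State dependent $M/G/c/c$ queues were studied for pedestrians by Cheah and Smith~\cite{CS94} and for vehicles by Jain and Smith~\cite{JS97}. Networks of such queues are usually treated by approximation~\cite{CS07}. Demand and supply functions come from the cell transmission model~\cite{Dag94} and the Godunov scheme~\cite{Leb96}. They were combined with the $M/G/c/c$ model in~\cite{G16} for a triangular diagram and in~\cite{G17} for a quadratic one. Both papers leave longer series of sections to future work.

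Insensitivity follows from partial balance~\cite{Whi85,BP02,Zac07}. Bonald and Prouti\`ere~\cite{BP03} use balance functions to build insensitive rates under capacity constraints. Finite tandems can be given a product form by stopping other stations when one is full, and van Dijk and Lamond~\cite{DL88} use product-form modifications to bound the throughput of exponential tandems. Our construction combines these two known devices. What we add to them is a balance function adapted to the supply constraint, and a sharp estimate of the resulting throughput.

Optimal insensitive policies have been studied for parallel servers~\cite{BJP04,JP16}, and Walton~\cite{Wal11} identifies the limit of insensitive, maximally stable bandwidth allocations. Long tandems with blocking and a given service law are studied by Kelly~\cite{Kel82} and Martin~\cite{Mar02}. We know of no earlier determination of the best insensitive throughput of a long finite-capacity tandem, or of the best throughput that control can guarantee there for all service laws.

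The necessity of partial balance is stated in~\cite{Zac07} for rates that are positive at every nonempty station. Blocking violates this assumption, and our bound for all couplings does not use partial balance. It borrows from~\cite{BP02} the idea of testing a network with rare, long services.

\section{Review on the $M/G/c/c$ state dependent queuing model}

\subsection{One road section}

A section holds at most $c$ cars and has maximum flow $Q$. Its diagram is a continuous concave function $f$ on $[0,1]$, with $f(0)=f(1)=0$ and $\max f=1$. Put $C=c+1$. For $0\le k\le c$, the flow, the demand and the supply are
\[
q_k=Qf(k/C),\qquad \Delta_k=Q\max_{s\le k/C}f(s),\qquad \Sigma_k=Q\max_{s\ge k/C}f(s).
\]
The quadratic diagram of~\cite{G17} is $f(s)=4s(1-s)$. We set $\Delta_k=Q$ for $k>c$.

We have $q_k=\min(\Delta_k,\Sigma_k)$. The demand is nondecreasing, and $\Delta_k/k$ is nonincreasing. The supply is positive, nonincreasing and concave. Let $\kappa$ be the largest $k$ with $\Sigma_k=Q$. Then $\Delta_k=Q$ for $k>\kappa$.

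Each car brings a random work of mean $1$, which is processed at rate $q_k/k$ when $k$ cars are present. Under Poisson arrivals of rate $\lambda$, the stationary probability of $k\le c$ cars is proportional to $\lambda^k/(q_1\cdots q_k)$, whatever the law of the work~\cite{CS94}.

\subsection{Admissible and insensitive models}

Consider $N\ge2$ sections in tandem, holding $n=(n_1,\dots,n_N)$ cars. They are identical, except in Section~\ref{sec-two}. A \emph{model} is a family of finite nonnegative rates $\phi_0(n),\dots,\phi_N(n)$. Cars enter section 1 at rate $\phi_0(n)$. On entering section $i$, a car receives an independent work with law $G_i$ and mean $1$. This work is processed at rate $\phi_i(n)/n_i$, and the car moves on when it is finished. The laws $G_i$ are arbitrary phase-type laws, so the process is a finite Markov chain. The road is initially empty.

A model is \emph{admissible} if no car enters a full section, that is, $\phi_i(n)=0$ when $n_{i+1}=c$, and if
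\begin{equation}\label{eq-adm}
\phi_i(n)\le\min(\Delta_{n_i},\Sigma_{n_{i+1}})\quad(1\le i<N),\qquad \phi_N(n)\le q_{n_N}.
\end{equation}
In the terms of~\cite{G17}, the last section is closed and the others are constrained. Equality in~(\ref{eq-adm}), whenever the next section has room, gives the Godunov coupling. The inequalities also allow any entrance metering or speed reduction based on $n$.

The throughput $\Theta(\phi,G)$ is the long-run expected number of cars entering the road per unit time. A model is \emph{insensitive} if the long-run distribution of $n$ does not depend on $G=(G_1,\dots,G_N)$. Its throughput, which is the mean of $\phi_0$, then does not depend on $G$ either. We define
\[
\ins=\sup_{\phi\text{ admissible, insensitive}}\Theta(\phi,G),\qquad
\rob=\sup_{\phi\text{ admissible}}\ \inf_G\ \Theta(\phi,G).
\]
Clearly $\ins\le\rob\le Q$. We measure the loss at a throughput $\theta$ by
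\[
\ell(\theta)=\frac{Q-\theta}{\theta}.
\]
An estimate of $\ell(\theta)$ up to a factor $1+o(1)$ gives both $\theta$ and $Q-\theta$ up to such a factor.

\section{Road sections in tandem}

\subsection{The model}

Fix an arrival rate $\lambda>0$ and a threshold $H\in\{1,\dots,c\}$. Let $\cA=\{0,\dots,H-1\}^N$, and let $\cS$ be the set of $n\in\{0,\dots,H\}^N$ with at most one coordinate equal to $H$. Put
\[
\Phi(n)=\left(\prod_{i=1}^{N-1}\prod_{k=1}^{n_i}\frac1{\min(\Delta_k,\Sigma_{n_{i+1}})}\right)\prod_{k=1}^{n_N}\frac1{q_k}.
\]
With $e_i$ the $i$-th unit vector, the rates are
\begin{equation}\label{eq-model}
\phi_0(n)=\lambda\ \text{ if }n\in\cA,\qquad
\phi_i(n)=\frac{\Phi(n-e_i)}{\Phi(n)}\ \text{ if }n-e_i\in\cA,
\end{equation}
and zero otherwise. Thus a section that reaches $H$ cars is the only one to move, until it releases a car.

\begin{theorem}\label{thm-model}
The model~(\ref{eq-model}) is admissible and insensitive. Its stationary distribution on $\cS$ is proportional to $P(n)=\lambda^{n_1+\dots+n_N}\Phi(n)$. Its throughput is $\lambda/(1+R)$, where $R=P(\cS\setminus\cA)/P(\cA)$.
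\end{theorem}
\noindent\textit{Proof.} See \ref{appA}.

\medskip
For $N=2$ and $n_2<H$, the conditional law of $n_1$ is proportional to $\lambda^{n_1}/\prod_{k\le n_1}\min(\Delta_k,\Sigma_{n_2})$. This is the distribution $P^{(1\mid2)}$ of~\cite{G17}, with capacity $H$. It holds exactly here because section 2 is slowed by the factor that partial balance requires.

We now choose $\lambda$ and $H$ from a target flow $\theta\in(0,Q)$. When the set $\{k:q_k\ge\theta\}$ is nonempty, it is an interval, and we write
\begin{equation}\label{eq-B}
\{k:q_k\ge\theta\}=\{a+1,\dots,H\},\qquad
B=\sum_{k=a+1}^{H}\ln\frac{\Delta_k}{\theta},\qquad \varepsilon=1-\frac\theta Q.
\end{equation}
The next result says that a flow close to $\theta$ can be carried through about $e^B$ sections.

\begin{theorem}\label{thm-ach}
Let $0<\delta\le1$. Assume that $\kappa<H$, that $\varepsilon(\kappa-a)\ge1$, and that
$\rho:=(4/\delta)e^{-\delta\varepsilon(\kappa-a)}\le1/2$.
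Then the throughput $\Theta$ of the model~(\ref{eq-model}) with threshold $H$ and $\lambda=\theta e^{-\delta\varepsilon}$ satisfies
\[
\ell(\Theta)\le e^{\delta}\left(1+20\rho\,(1+Ne^{-B})\right)\ell(\theta).
\]
\end{theorem}
\noindent\textit{Proof.} See \ref{appB}.

\subsection{A lower bound on the loss of every model}

For $0<\theta<Q$, define
\begin{equation}\label{eq-p}
w(k)=\prod_{j=1}^k\frac{\theta}{\Delta_j},\qquad
p(\theta,K)=\frac{\sum_{k\ge K}w(k)}{\sum_{k\ge0}w(k)}.
\end{equation}
Thus $p(\theta,K)$ is the stationary probability of at least $K$ cars in a section with unlimited storage, Poisson inflow $\theta$, and outflow equal to its demand.

\begin{theorem}\label{thm-conv}
Let $0<\theta<Q$ and $1\le K\le c$. If $K=c$ or $\Sigma_K\le\theta$, then
\[
\ell(\rob)\ge(1-\beta)\,\ell(\theta),\qquad\text{where }\ \beta=\big(1-p(\theta,K)\big)^{\lfloor N/2\rfloor}.
\]
\end{theorem}
\noindent\textit{Proof.} See \ref{appC}.

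\medskip
The proof uses exponential work in the odd sections and a two-phase hyperexponential work in the even ones. These laws do not depend on the model. In an even section, rare slow cars bring almost all the work. If the road has carried a flow of at least $\theta$, some even section is likely to hold $K$ slow cars. Its supply then keeps the preceding section from exceeding the flow $\theta$. The main point is that a controller cannot avoid this by alternating bursts and pauses, or by reacting to the state of the road.

For example, take $100$ sections with the quadratic diagram and $c=18$, which is a road of $10$ km at the scale of~\cite{G17}. With $K=14$ and $\theta=\Sigma_{14}$, we find $p\approx0.0714$ and $\beta\approx0.025$. No admissible model guarantees more than about $0.78\,Q$.

\subsection{The optimal throughput}

For $0<x<1$, let
\[
V(x)=\int_{\{s:\,f(s)\ge x\}}\ln\frac{\max_{s'\le s}f(s')}{x}\,ds .
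\]
This function is continuous and decreases strictly from $\infty$ to $0$.

\begin{theorem}\label{thm-general}
Consider identical sections with any concave diagram $f$.
\begin{enumerate}
\item[(a)] For all $N\ge2$ and $c\ge1$,
\[
\tfrac12\min(q_1,q_c)\,N^{-1/c}\le\ins\le\rob\le4Q\,N^{-1/c}.
\]
\item[(b)] If $f$ is fixed, $c\to\infty$ and $(\ln N)/c\to\alpha\in(0,\infty)$, then $\ins/Q$ and $\rob/Q$ both converge to $V^{-1}(\alpha)$. The models~(\ref{eq-model}) attain this limit.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See \ref{appD}.

\medskip
For the quadratic diagram, with $u=\sqrt{1-x}$, we have
\begin{equation}\label{eq-V}
V(x)=\frac12\int_0^u\ln(1-t^2)\,dt+u\ln\frac1x=\ln(1+u)-u+\frac{1+u}{2}\ln\frac1x .
\end{equation}
In this case the bounds match without any condition on $(\ln N)/c$.

\begin{theorem}\label{thm-quad}
Consider identical sections with the quadratic diagram. Define $\theta^*$ by $cV(\theta^*/Q)=\ln N$, and let $\mu=\min(c,\ln N)$. If $\mu$ exceeds an absolute constant, then each of $\ell(\ins)$ and $\ell(\rob)$ equals
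\[
\left(1+O\!\left(\frac{\ln\mu}{\mu}\right)\right)\ell(\theta^*),
\]
with an absolute implied constant. For fixed $N\ge2$ and $c\to\infty$, both losses are of exact order $c^{-2/3}$.
\end{theorem}
\noindent\textit{Proof.} See \ref{appD}.

\medskip
By~(\ref{eq-V}), $V\sim5u^3/6$ as $x\to1$, and $V=\ln(2/(ex))+o(1)$ as $x\to0$. Hence, as $N,c\to\infty$,
\[
1-\frac{\ins}{Q}\sim\left(\frac{6\ln N}{5c}\right)^{2/3}\ \text{ if }\ \frac{\ln N}{c}\to0,
\qquad
\ins\sim\frac2e\,Q\,N^{-1/c}\ \text{ if }\ \frac{\ln N}{c}\to\infty,
\]
and the same holds for $\rob$. In this limit, requiring the whole distribution to be insensitive costs no more than requiring a throughput guarantee.

The decay with $N$ is due to the general service laws. For comparison we record the following fact, which follows from the usual path-counting argument for tandems with blocking (see~\cite{Mar02}).

\begin{proposition}\label{prop-exp}
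Fix $f$. With exponential work in all sections, there are admissible models with throughput $(1-o(1))Q$ as $c\to\infty$, uniformly in $N$.
\end{proposition}
\noindent\textit{Proof.} See \ref{appE}.

\subsection{Two sections with a bottleneck}\label{sec-two}

We return to the system of~\cite{G17}, where $N=2$ and the sections differ. Let $c,Q,q,\Sigma$ refer to section 2. Section 1 has capacity $c_1$ and demand $\Delta^{(1)}$, and admissibility is defined with these data. Put
\[
g_k=\prod_{j=1}^k\frac{\Sigma_{j-1}}{q_j},\qquad
\theta_h=\frac{\sum_{k=0}^hq_kg_k}{\sum_{k=0}^hg_k}\quad(1\le h\le c).
\]

\begin{theorem}\label{thm-two}
Let $h$ maximize $\theta_h$. If $h\le c_1$ and $\Delta^{(1)}_{c_1-h+1}\ge Q$, then $\ins=\rob=\theta_h$. Moreover, no admissible model exceeds $\theta_h$ with exponential work.
\end{theorem}
\noindent\textit{Proof.} See \ref{appE}.

\medskip
The example of~\cite{G17} has quadratic diagrams, $c_1=c=18$, and maximum flows of $5000$ and $2500$ veh/h. The sequence $\theta_h$ increases as long as $q_{h+1}>\theta_h$, and then decreases. Table~\ref{tab} shows that the maximum is at $h=12$. The assumption holds, since $\Delta^{(1)}_7\approx4654$ veh/h. For these two sections, insensitivity therefore has no cost in throughput.

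\begin{table}[htbp]
\centering
\caption{The values $\theta_h$, rounded, for the two sections of~\cite{G17}.}\label{tab}
\begin{tabular}{c|ccccc}
$h$ & 10 & 11 & 12 & 13 & 14\\ \hline
$\theta_h$ (veh/h) & 2141 & 2179 & 2196 & 2192 & 2164
\end{tabular}
\end{table}

\section{Conclusion and future work}

The $M/G/c/c$ model with demand and supply constraints can be made exact and insensitive for any number of sections, but its throughput must then fall as the road gets longer. For large identical sections, the fall is governed by $(\ln N)/c$ through the function $V$. The same limit applies to every admissible control that has to work for all service laws.

Two questions remain open. For fixed $c$, we have found the order $N^{-1/c}$ but not the constant. Also, our model uses the state of the whole road, and we do not know the best guarantee for rates that depend only on nearby sections. Merges and splits would be a further extension.

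\appendix

\section{Proof of Theorem~\ref{thm-model}}\label{appA}

The following lemma is the classical sufficiency of partial balance~\cite{Whi85,BP02}. We prove it because our rates may vanish in nonempty sections. Put $e_0=0$.

\begin{lemma}
Let $\cA$ be a nonempty set of states with no full section, and let $\cS=\bigcup_{i=0}^N(\cA+e_i)$. Let $P$ be positive on $\cS$, and let $\Psi$ be positive on $\cA$ and zero elsewhere. On $\cS$, set $\phi_i(n)=\Psi(n-e_i)/P(n)$ for $0\le i\le N$. Suppose that the chain with exponential work is irreducible on $\cS$. Then, for every $G$, the process with $n\in\cS$ has a unique stationary distribution. Under it, the law of $n$ is proportional to $P$, and the throughput is $\Psi(\cA)/P(\cS)$.
\end{lemma}

\begin{proof}
Every move of a car belongs to a cycle $m\to m+e_1\to\dots\to m+e_N\to m$ with $m\in\cA$. So $\cS$ is closed, and no car enters a full section.

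Let $r_{is}$ be the mean work spent in phase $s$ under $G_i$, so that $\sum_sr_{is}=1$. Let $x_{is}$ be the number of cars in section $i$ and phase $s$. Give the configuration $x$, with totals $n$, the weight
\[
\pi(x)=P(n)M(x),\qquad M(x)=\prod_i n_i!\prod_s\frac{r_{is}^{x_{is}}}{x_{is}!}.
\]
Group the transitions according to the configuration $x$ of the cars that do not take part in them. Its totals $m$ lie in $\cA$, and
\[
\pi(x)\phi_0(m)=\Psi(m)M(x),\qquad
\pi(x+e_{is})\,\phi_i(m+e_i)\,\frac{x_{is}+1}{m_i+1}=\Psi(m)M(x)\,r_{is}.
\]
Thus the flow of each transition in the group is $\Psi(m)M(x)$ times the expected number of times that one car makes this transition during its trip. These flows are conserved at $x$ and at every $x+e_{is}$. Summing over the groups shows that $\pi$ is stationary. Its marginal is $P$, and the mean of $\phi_0$ is $\Psi(\cA)/P(\cS)$.

For uniqueness, start from any configuration. By irreducibility, there is a path of $n$ that ends at a prescribed state and has more departures from each section than the capacity of that section. Follow this path, always completing the oldest car of the section concerned, and giving each car that enters a section a prescribed possible initial phase. This has positive probability, and the final configuration does not depend on the initial one.
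\end{proof}

The model~(\ref{eq-model}) is the case $\Psi=\lambda P$ on $\cA$. Each $m\in\cA$ communicates with each $m+e_i$, so all states of $\cS$ communicate with $0$. It remains to check~(\ref{eq-adm}). Let $b_i(n)$ be the bound on $\phi_i(n)$ in~(\ref{eq-adm}). Then
\[
\frac{\Phi(n-e_i)}{\Phi(n)}=b_i(n)\prod_{k=1}^{n_{i-1}}\frac{\min(\Delta_k,\Sigma_{n_i})}{\min(\Delta_k,\Sigma_{n_i-1})}\le b_i(n),
\]
where the product is absent for $i=1$. \qed

\section{Proof of Theorem~\ref{thm-ach}}\label{appB}

Choose the time unit so that $Q=1$. We bound $R$ by a Peierls-type argument, in which a run of congested sections is replaced by uncongested ones. Put $\gamma=\delta\varepsilon$ and $\tau=\ln(1/\theta)$. For $0\le x,y\le H$, let
\[
W(x|y)=\prod_{k=1}^x\frac{\lambda}{\min(\Delta_k,\Sigma_y)},\qquad W(x)=W(x|0),\qquad z=\sum_{x=0}^{\kappa}W(x).
\]
The weight $P(n)$ has one factor for each section. It is $W(n_j|n_{j+1})$ for $j<N$, and $\prod_{k\le n_N}\lambda/q_k$ for $j=N$.

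\medskip\noindent\textbf{1. Bounds on one factor.}
We have $\Sigma_y\ge\theta$ for $y\le H$. We also have $q_k=\Delta_k<\theta$ for $k\le a$, and $\Delta_k\ge q_k\ge\theta$ for $a<k\le H$. Hence the factor of any section holding $x$ cars equals $W(x)$ if $x\le a$. If $x>a$, it is at most
\[
\overline W(x):=W(a)e^{-\gamma(x-a)}.
\]
For $x>\kappa$ we need two sharper estimates:
\begin{align}
W(x|y)&=\overline W(x)\,e^{-B+\tau(H-x)}&&\text{if }y\le\kappa,\label{eq-w1}\\
W(x|y)&\le\overline W(x)\,e^{-\tau(x-y)}&&\text{if }y>\kappa.\label{eq-w2}
\end{align}
The first follows from~(\ref{eq-B}), since $\Sigma_y=1$ and $\Delta_k=1$ for $k>\kappa$. For the second, note that $W(x|y)\le\overline W(x)(\theta/\Sigma_y)^{x-\kappa}$. The function $y\mapsto\ln(\Sigma_y/\theta)$ is concave, equals $\tau$ at $\kappa$, and is nonnegative at $H$. Therefore
\[
(x-\kappa)\ln\frac{\Sigma_y}{\theta}\ge\tau\,\frac{(x-\kappa)(H-y)}{H-\kappa}
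=\tau(x-y)+\tau\,\frac{(H-x)(y-\kappa)}{H-\kappa}\ge\tau(x-y).
\]

Next, $1-2\varepsilon\le\lambda\le1-\varepsilon$ and $\varepsilon(\kappa-a)\ge1$. So
\[
z\ge W(a)\sum_{j=0}^{\kappa-a}\lambda^j\ge W(a)\frac{1-e^{-1}}{2\varepsilon}\ge\frac{W(a)}{4\varepsilon}.
\]
Since $\sum_{j\ge1}e^{-\gamma j}\le1/\gamma$, it follows that
\begin{equation}\label{eq-sums}
\overline W(H)\le\delta\varepsilon\rho z,\qquad
\sum_{x>\kappa}\overline W(x)\le\rho z,\qquad
\sum_{x\le\kappa}W(x|y)\le z+\frac{W(a)}{\gamma}\le\frac{5z}{\delta}.
\end{equation}

\medskip\noindent\textbf{2. Runs of congested sections.}
A state of $\cS\setminus\cA$ has exactly one index $i$ with $n_i=H$. Let $\{l,\dots,r\}$ be the maximal interval containing $i$ on which $n_j>\kappa$, and let $d=r-l+1$.

The product of the factors of sections $l,\dots,r$ is at most $\prod_{j=l}^r\overline W(n_j)$. If $r<N$, it is at most $e^{-B}$ times this quantity. To see this, apply~(\ref{eq-w2}) for $i\le j<r$ and~(\ref{eq-w1}) for $j=r$. The exponents telescope to $-B$, because $n_i=H$.

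Fix $l,i,r$ and the coordinates outside $\{l-1,\dots,r\}$. The product $F$ of the outside factors does not depend on the other coordinates, since $n_{l-1}\le\kappa$ gives $\Sigma_{n_{l-1}}=1$. For $l>1$, by~(\ref{eq-sums}), the total weight of the states considered is at most
\[
F\cdot\frac{5z}{\delta}\cdot\delta\varepsilon\rho z\cdot(\rho z)^{d-1}=5\varepsilon\rho^d\,Fz^{d+1},
\]
with an additional factor $e^{-B}$ if $r<N$. Now $Fz^{d+1}$ is the total weight of the states that have the same outside coordinates and satisfy $n_{l-1},\dots,n_r\le\kappa$. These states belong to $\cA$. For $l=1$ the same comparison holds, with the factor of section $l-1$ omitted on both sides.

Summing over the outside coordinates, the triple $(l,i,r)$ contributes to $R$ at most $5\varepsilon\rho^de^{-B}$ if $r<N$, and at most $5\varepsilon\rho^d$ if $r=N$. For each $d$, there are at most $Nd$ triples of the first kind and $d$ of the second. Since $\rho\le1/2$,
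\[
R\le5\varepsilon(1+Ne^{-B})\sum_{d\ge1}d\rho^d\le20\varepsilon\rho\,(1+Ne^{-B}).
\]

\medskip\noindent\textbf{3. The loss.}
We have $\ell(\Theta)=\ell(\lambda)+R/\lambda$ and $\ell(\theta)=\varepsilon/\theta$. By convexity, $e^{\delta\varepsilon}-1\le\varepsilon(e^\delta-1)$, so $\ell(\lambda)\le e^\delta\ell(\theta)$. Also $R/\lambda\le e^\delta\ell(\theta)R/\varepsilon$. The result follows. \qed

\section{Proof of Theorem~\ref{thm-conv}}\label{appC}

Take $Q=1$. Let $\sigma=\Sigma_K$ if $K<c$, and $\sigma=0$ if $K=c$. In any admissible model, $n_i\ge K$ implies $\phi_{i-1}\le\sigma$ for $i\ge2$. The claimed bound is continuous in $\theta$, so we may assume $\sigma<\theta$. Fix $\delta\in(0,1)$ with $\sigma\le(1-\delta)\theta$, an integer $L>Nc+1$, and $\omega,\eta\in(0,1)$.

\medskip\noindent\textbf{1. The service laws.}
In odd sections the work is exponential with mean $1$. A car entering an even section is \emph{slow} there with probability $\eta$, and its work is then exponential with mean $\omega/\eta$. Otherwise its work is exponential with mean $(1-\omega)/(1-\eta)$. The overall mean is $1$.

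Fix an admissible model. We realize its Markov chain by the usual random time change. For even $i$, draw in advance independent marks that say whether the $r$-th car to enter section $i$ is slow. Let $k_i(t)$ be the number of slow cars in section $i$, and put
\[
U_i(t)=\int_0^t\phi_i\,ds\quad(i\text{ odd}),\qquad
U_i(t)=\int_0^t\phi_i\,\frac{k_i}{n_i}\,ds\quad(i\text{ even}),
\]
with $0/0=0$. Let $S_{i,1}<S_{i,2}<\cdots$ be the points of independent Poisson processes, of rate $1$ for odd $i$ and $\eta/\omega$ for even $i$. The $j$-th departure from an odd section, or the $j$-th departure of a slow car from an even section, occurs when $U_i$ reaches $S_{i,j}$. The other transitions use further independent Poisson processes. For even $i$, since $\Delta_k/k$ is nonincreasing,
\begin{equation}\label{eq-U}
U_i'(t)\le\Delta_{k_i(t)}.
\end{equation}

\medskip\noindent\textbf{2. Auxiliary queues.}
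For each even $i$, define a queue that is initially empty. A customer arrives at time $r/\theta$ if the $r$-th mark of section $i$ is slow. The cumulative work $\widetilde U_i$ grows at rate $\Delta_k$ when $k$ customers are present, and the $j$-th departure occurs when $\widetilde U_i$ reaches $S_{i,j}$. These $\lfloor N/2\rfloor$ queues are independent, and they do not depend on the model.

Observed just after the times $r/\theta$, each queue is an irreducible aperiodic Markov chain. It is positive recurrent, since its drift tends to $\eta-\eta/(\omega\theta)<0$ at infinity. Let $\pi_\eta$ be its stationary law. The probability of two or more events in one step is $O(\eta^2)$, uniformly in the state. Equating the flows across the cut between $k$ and $k+1$ therefore gives
\[
\omega\theta\,\pi_\eta(k)=\Delta_{k+1}\pi_\eta(k+1)+O(\eta).
\]
So every pointwise limit point of $\pi_\eta$, as $\eta\to0$, is proportional to the weights~(\ref{eq-p}) with $\omega\theta$ in place of $\theta$. Its mass is at most $1$. Hence
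\begin{equation}\label{eq-pi}
\limsup_{\eta\to0}\ \pi_\eta(\{0,\dots,K-1\})\le1-p(\omega\theta,K).
\end{equation}

\medskip\noindent\textbf{3. Good blocks.}
Call an integer $b\ge1$ \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(i)] $S_{i,(b+1)L-Nc}-S_{i,bL+1}>(1-\delta)L$ for every odd $i$.
\item[(ii)] Some auxiliary queue has at least $K$ customers at time $(b-1)L/\theta$.
\item[(iii)] No auxiliary queue has a departure in $\big((b-1)L/\theta,\,(b+2)L/\theta\big]$.
\end{enumerate}
The following statements hold almost surely. By the law of large numbers, (i) fails for a set of $b$ of density $\zeta_L$, where $\zeta_L$ does not depend on $\eta$ and tends to $0$ as $L\to\infty$. By the ergodic theorem, (ii) fails with density $\beta_\eta=\pi_\eta(\{0,\dots,K-1\})^{\lfloor N/2\rfloor}$. Condition (iii) fails with upper density at most $3NL\eta$. Indeed, each departure affects at most three values of $b$, and there are no more departures than arrivals.

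Let $t_b$ be the time at which car number $bL$ enters the road, with $t_0=0$. If some $t_b$ is infinite, the long-run flow on that sample path is zero. So suppose that all are finite. The road holds at most $Nc$ cars. Hence the number of cars that have crossed any given section boundary by time $t_b$ lies between $bL-Nc$ and $bL$. Condition (i) thus implies
\begin{equation}\label{eq-work}
U_i(t_{b+1})-U_i(t_b)>(1-\delta)L\qquad\text{for every odd }i.
\end{equation}

\medskip\noindent\textbf{4. Comparison with a constant flow.}
Let $x_b=t_b-bL/\theta$ be the delay of the road relative to the constant flow $\theta$. We claim that
\begin{equation}\label{eq-claim}
b\text{ good}\quad\Longrightarrow\quad x_{b+1}\ge\min_{0\le j\le b}x_j .
\end{equation}
Suppose instead that $b$ is good and that $x_{b+1}<x_j$ for all $j\le b$. Put $s(t)=t-x_{b+1}+L/\theta$. Then $s(0)>0$ and $s(t_{b+1})=(b+2)L/\theta$. For $j\le b$ and $t\in[t_j,t_{j+1}]$,
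\[
\theta s(t)\ge\theta(t_j-x_j)+L=(j+1)L.
\]
Consequently, for even $i$ and $t\le t_{b+1}$, section $i$ has received no more slow cars by time $t$ than its auxiliary queue has received customers by time $s(t)$.

It follows that $U_i(t)\le\widetilde U_i(s(t))$ on $[0,t_{b+1}]$. This is true at $t=0$. At any time when $U_i(t)>\widetilde U_i(s(t))$, the section has had at least as many slow departures as the queue, and no more slow arrivals. It then holds no more slow cars than the queue holds customers. By~(\ref{eq-U}) and the monotonicity of $\Delta$, the derivative of $U_i(t)-\widetilde U_i(s(t))$ is nonpositive at almost all such times. So this difference cannot become positive.

Take the index $i$ given by (ii), and let $t\in[t_b,t_{b+1}]$. At least $(b-1)L$ cars have entered section $i$. So it has had at least as many slow arrivals as its queue had by time $(b-1)L/\theta$. By the comparison above, it has had at most as many slow departures as the queue had by time $(b+2)L/\theta$. Conditions (ii) and (iii) give $n_i(t)\ge k_i(t)\ge K$.

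Thus $\phi_{i-1}\le\sigma$ throughout $[t_b,t_{b+1}]$. This interval is shorter than $L/\theta$, since $x_{b+1}<x_b$. Therefore $U_{i-1}$ increases on it by at most $\sigma L/\theta\le(1-\delta)L$. This contradicts~(\ref{eq-work}) and proves~(\ref{eq-claim}).

\medskip\noindent\textbf{5. Conclusion.}
By~(\ref{eq-claim}), the running minimum of $(x_b)$ can decrease at the step from $b\ge1$ to $b+1$ only if $b$ is not good. Such a decrease is at most $x_b-x_{b+1}\le L/\theta$. If (i) holds, it is at most $L(1/\theta-1+\delta)$, by~(\ref{eq-work}) and $\phi_1\le1$. Hence, almost surely,
\[
\liminf_{b\to\infty}\frac{t_b}{bL}\ge\frac{1-\zeta_L}{\theta}-(\beta_\eta+3NL\eta)\left(\frac1\theta-1+\delta\right).
\]
The right-hand side does not depend on the model. Since $\phi_0$ is bounded, the number of entries per unit time is uniformly integrable. So the right-hand side is a lower bound for $1/\rob$.

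Let $\eta\to0$ and use~(\ref{eq-pi}). Then let $L\to\infty$, $\omega\to1$ and $\delta\to0$, in this order. We obtain $1/\rob\ge1/\theta-\beta(1/\theta-1)$, which is the statement. \qed

\section{Proofs of Theorems~\ref{thm-general} and~\ref{thm-quad}}\label{appD}

Take $Q=1$. With the notation~(\ref{eq-B}) and~(\ref{eq-p}), the weight $w(k)$ is largest at $k=a$, and $w(H)=w(a)e^{-B}$. If $H>\kappa$, then $K=\min(c,H+1)$ satisfies the assumption of Theorem~\ref{thm-conv}.

\medskip\noindent\textbf{Theorem~\ref{thm-general}(a).}
Let $\theta=N^{-1/c}$ and $K=c$. Since $\Delta\le1$, we have $w(k+c)\ge\theta^cw(k)$, so $p(\theta,c)\ge1/N$. Then $\beta\le e^{-1/3}$, and Theorem~\ref{thm-conv} gives $\rob\le\theta/(1-\beta)\le4\theta$.

For the other bound, let $q=\min(q_1,q_c)$. Apply the lemma of \ref{appA} with $\cA=\{0,\dots,c-1\}^N$, $P(n)=\theta^{n_1+\dots+n_N}$, and $\Psi=q\theta P$ on $\cA$. The nonzero service rates all equal $q$, so the model is admissible. We have $P(\cS\setminus\cA)/P(\cA)\le N\theta^c=1$. Its throughput is thus at least $q\theta/2$.

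\medskip\noindent\textbf{Theorem~\ref{thm-general}(b).}
Fix $\theta\in(0,1)$. As $c\to\infty$, the Riemann sum $B/c$ tends to $V(\theta)$. The differences $\kappa-a$, $H-\kappa$ and $c-H$ grow linearly in $c$.

If $V(\theta)>\alpha$, then $Ne^{-B}\to0$, and $\rho\to0$ for each fixed $\delta$. Theorem~\ref{thm-ach} gives $\liminf\ins\ge\theta$, using the models~(\ref{eq-model}).

If $V(\theta)<\alpha$, take $K=H+1$. Since $\sum_kw(k)\le w(a)(C+1/\varepsilon)$, we have $p(\theta,K)\ge\theta e^{-B}/(C+1/\varepsilon)$. So $Np\to\infty$, and Theorem~\ref{thm-conv} gives $\limsup\rob\le\theta$. \qed

\medskip\noindent\textbf{Theorem~\ref{thm-quad}.}
Write $\theta=1-u^2$, so that $\varepsilon=u^2$. Put $\tau=\ln(1/\theta)$ and $X=Cu^3$, and assume $X\ge4$. All implied constants below are absolute.

We have $q_k\ge\theta$ if and only if $|2k/C-1|\le u$, and $\kappa=\lfloor C/2\rfloor$. Hence $H>\kappa$ and $\kappa-a\ge(Cu-1)/2\ge Cu/4$. In particular,
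\begin{equation}\label{eq-width}
\varepsilon(\kappa-a)\ge X/4\ge1 .
\end{equation}
If $\theta\ge q_1$, then $\tau=O(\ln X)$. Indeed, either $u\le1/2$, or else $C\le8X$ and $\theta\ge q_1\ge1/C$.

\medskip\noindent\textit{Step 1: $B=cV(\theta)+O(\ln X)$.}
The sum $B$ runs over the integers of an interval on which the summand, as a function of a real variable, is monotone with values in $[0,\tau]$. The corresponding integral is $CV(\theta)$. Also $V(\theta)\le u\tau$. So $B=cV(\theta)+O(\tau)$, which settles the case $\theta\ge q_1$.

If $\theta<q_1$, then $u>1-2/C\ge1/2$, so $C\le8X$. The sum runs over $1\le k\le c$, and $B(\theta)=B(q_1)+c\ln(q_1/\theta)$. From~(\ref{eq-V}) and $1-\sqrt{1-x}\le x$,
\[
V(x)=\ln\frac{2}{ex}+O\!\left(x\ln\frac ex\right).
\]
As $q_1\le4/C$, this gives $cV(\theta)=cV(q_1)+c\ln(q_1/\theta)+O(\ln C)$. We conclude with $B(q_1)=cV(q_1)+O(\ln C)$.

\medskip\noindent\textit{Step 2: $p(\theta,K)\ge e^{-cV(\theta)}X^{-O(1)}$ for $K=\min(c,H+1)$.}
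At most $2Cu+1$ levels satisfy $|2k/C-1|\le2u$. Above these levels, $w(k+1)/w(k)=1-\varepsilon$. Below them, $w(k-1)/w(k)\le(1-4\varepsilon)/(1-\varepsilon)\le1-\varepsilon$. Hence
\[
\sum_{k\ge0}w(k)\le\frac{2X+3}{\varepsilon}\,w(a),\qquad \sum_{k\ge K}w(k)=\frac{w(K)}{\varepsilon}.
\]
If $H=c$, then $w(K)=w(a)e^{-B}$. Otherwise $w(K)=w(a)e^{-B-\tau}$ and $\theta>q_c=q_1$. Step 1 gives the claim in both cases.

\medskip\noindent\textit{Step 3: the two bounds.}
Let $u_*$ and $X_*$ correspond to $\theta^*$. If $u_*>1/2$, then $X_*\ge c/8$. Otherwise $\ln N=cV(\theta^*)\le\frac43cu_*^3$, by $V\le u\tau$. In both cases $X_*\ge\mu/8$. Put $\delta=D(\ln X_*)/X_*$, where $D$ is a large absolute constant. For large $\mu$ we have $\delta\le1$.

Apply Theorem~\ref{thm-ach} at $\theta^*$. By~(\ref{eq-width}), $\rho\le4X_*^{1-D/4}$. By Step 1, $Ne^{-B}\le X_*^{O(1)}$. For $D$ large enough, we obtain
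\[
\ell(\ins)\le e^{\delta}(1+1/X_*)\,\ell(\theta^*).
\]

Next choose $\theta$ with $\ell(\theta)=e^{-\delta}\ell(\theta^*)$. Since $u^2=\ell/(1+\ell)$, the variable $u$ stays in $[e^{-1/2}u_*,u_*]$ between $\theta^*$ and $\theta$. Differentiating~(\ref{eq-V}) gives
\[
\frac{dV}{d\ln\ell}=u^3+\frac{u\theta\tau}{4}\ge u^3 .
\]
Thus $cV(\theta)\le\ln N-\delta X_*/10$. By Step 2, $Np(\theta,K)\ge X_*^{D/10-O(1)}\ge X_*$ for $D$ large enough. Theorem~\ref{thm-conv} gives
\[
\ell(\rob)\ge\big(1-e^{-X_*/3}\big)e^{-\delta}\,\ell(\theta^*).
\]
Since $\ell(\rob)\le\ell(\ins)$ and $\delta=O((\ln\mu)/\mu)$, the first statement follows.

\medskip\noindent\textit{Step 4: fixed $N$.}
For large $c$, choose $\theta$ so that $X=16$. Then $\ell(\theta)$ is of order $c^{-2/3}$, and $cV(\theta)=O(1)$. Theorem~\ref{thm-ach} applies with $\delta=1$ and $\rho\le4e^{-4}$, and gives $\ell(\ins)=O(Nc^{-2/3})$. By Step 2, $1-\beta\ge p(\theta,K)$ is bounded away from zero. Theorem~\ref{thm-conv} then bounds $\ell(\rob)$ below by a positive multiple of $c^{-2/3}$. \qed

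\section{Proofs of Proposition~\ref{prop-exp} and Theorem~\ref{thm-two}}\label{appE}

\noindent\textbf{Proposition~\ref{prop-exp}.}
Take $Q=1$ and fix $\theta<1$. With the notation~(\ref{eq-B}), $d=H-a$ tends to infinity with $c$, and we may assume $d\ge2$. Set $\phi_i=\theta$ when $a<n_i\le H$ and $n_{i+1}<H$, and $\phi_i=0$ otherwise. The first condition is omitted for $i=0$, and the second for $i=N$. This model is admissible. It is absorbed in the irreducible class $\{a,\dots,H\}^N$, so we may start it at $(a,\dots,a)$.

Let $t(i,r)$ be the time of the $r$-th move governed by $\phi_i$. With independent exponential variables $E_{i,r}$ of mean $1$,
\[
t(i,r)=\max\{t(i,r-1),\,t(i-1,r),\,t(i+1,r-d)\}+E_{i,r}/\theta,
\]
where terms with indices out of range are zero. So $\theta\,t(N,r)$ is the largest sum of these variables along a backward path from $(N,r)$.

The sum of the two indices decreases at every step, so a path has at most $r+N$ vertices, all distinct. It has at most $r/d$ steps of the third kind and at most $r/d+N$ of the second. As $r\to\infty$, the number of paths is therefore at most $\exp\big(O(r(\ln d)/d)+o(r)\big)$. The Chernoff bound and the Borel--Cantelli lemma give, almost surely,
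\[
\limsup_{r\to\infty}\frac{\theta\,t(N,r)}{r}\le1+O\!\left(\sqrt{(\ln d)/d}\right),
\]
with a constant that does not depend on $N$. Let $c\to\infty$ and then $\theta\to1$. \qed

\medskip\noindent\textbf{Theorem~\ref{thm-two}.}
Take any admissible model with exponential work, and let $\pi_k$ be the long-run probability that $n_2=k$. Let $J_k$ be the rate of the transitions of $n_2$ from $k-1$ to $k$, which equals the rate of those from $k$ to $k-1$. The throughput is $\sum_kJ_k$. By~(\ref{eq-adm}), $J_k\le\Sigma_{k-1}\pi_{k-1}$ and $J_k\le q_k\pi_k$.

Write $J_k=y_kq_kg_k=y_k\Sigma_{k-1}g_{k-1}$ for $1\le k\le c$, and put $y_0=y_{c+1}=0$. Then $\pi_k\ge g_k\max(y_k,y_{k+1})$, so
\[
\sum_kJ_k=\int_0^\infty\sum_{k:\,y_k>t}q_kg_k\,dt,\qquad
1\ge\int_0^\infty\sum_{k:\,\max(y_k,y_{k+1})>t}g_k\,dt .
\]
A maximal interval $\{l+1,\dots,r\}$ of $\{k:y_k>t\}$ contributes $\sum_{k=l}^{r-1}\Sigma_kg_k$ to the first integrand and $\sum_{k=l}^rg_k$ to the second. The ranges $\{l,\dots,r\}$ of different intervals are disjoint. The ratio of the two contributions is a weighted average of $\Sigma_l,\dots,\Sigma_{r-1},0$. Since the supply is nonincreasing, this ratio is largest for $l=0$, where it equals $\theta_r\le\theta_h$. Hence the throughput is at most $\theta_h$, and $\rob\le\theta_h$.

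For the converse, fix $\lambda>0$. Apply the lemma of \ref{appA} with $\cA=\{m_0,\dots,m_{h-1}\}$, where $m_k=(c_1-1-k,\,k)$, and
\[
\Psi(m_k)=\Sigma_kg_k,\quad P(m_k)=\frac{\Sigma_kg_k}{\lambda}\quad(0\le k<h),\qquad
P(c_1-k,k)=g_k\quad(0\le k\le h).
\]
The chain is irreducible on $\cS$, since $m_k+e_2=m_{k+1}+e_1$. The nonzero rates are $\phi_0=\lambda$ on $\cA$, $\phi_1(c_1-k,k)=\Sigma_k$ for $k<h$, and $\phi_2(c_1-k,k)=q_k$ for $k\ge1$. They are admissible because $\Delta^{(1)}_{c_1-k}\ge Q$ for $k<h$. To reach $\cS$ from the empty road, allow only arrivals at the states $(j,0)$ with $j<c_1-1$.

This model is insensitive, and its throughput is $(1/\theta_h+1/\lambda)^{-1}$. Letting $\lambda\to\infty$ gives $\ins\ge\theta_h$. \qed

\end{document}
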